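# Round-Optimal Distributed Lasso on Networks of Polynomial Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wavelet denoising with the lasso can be distributed over a network by replacing the graph multipliers with polynomials. The known bound on the resulting relative error grows with the network, and it applies only to the limit of an iteration. We consider frames of multipliers of smoothness $s$, lasso weights of bounded ratio, and networks whose $r$-hop neighborhoods have $O(r^d)$ nodes. For $s>d/2$, we prove a bound that is independent of the network size, and we show that it fails at $s=d/2$. For $s>d/2$, we also give an algorithm that reaches relative error $\epsilon$ in $O(\epsilon^{-\max\{1,2/s\}})$ rounds of scalar messages. This exponent is optimal in the worst case over such networks and weights: every redundant frame requires order $1/\epsilon$ rounds, and for $s<2$ some frames require order $\epsilon^{-2/s}$.

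## I. Introduction

When a signal is spread over the nodes of a large network, communication is often the main cost of processing it. A distributed method scales well if each node can reach a prescribed accuracy with a number of messages that does not depend on the size of the network. It is therefore natural to ask when this is possible, and how small that number can be. We study both questions for denoising with the lasso.

### A. The Network and Its Multiplier Operators

Let $\mathcal G$ be a connected graph on $N$ nodes, and let $\mathcal N_r(n)$ be the set of nodes within $r$ hops of $n$. In one *round*, each node may send a message to each neighbor. Let $P$ be a real symmetric matrix with spectrum in a known interval $[0,\bar\lambda]$, whose off-diagonal entries vanish outside the edges of $\mathcal G$. The main example is a weighted graph Laplacian $\mathcal L$.

A *bank* of multipliers is a continuous map $g=(g_1,\dots,g_\eta):[0,\bar\lambda]\to\mathbb R^\eta$. It defines the union of graph multiplier operators
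$$\Phi=g(P):=[g_1(P);\dots;g_\eta(P)]\in\mathbb R^{\eta N\times N},$$
whose rows are indexed by pairs $(j,n)$. We write $\|\cdot\|$ for Euclidean and spectral norms, and $\|g\|_\infty=\sup_\lambda\|g(\lambda)\|$. Since $\Phi^*\Phi=\sum_jg_j(P)^2$, we have $\|\Phi\|\le\|g\|_\infty$.

### B. The Distributed Denoising Task

Node $n$ observes the entry $y_n$ of a noisy signal. Given weights $\mu_i>0$, let
$$a\in\arg\min_{a'}\ \tfrac12\|y-\Phi^*a'\|^2+h(a'),\qquad h(a')=\sum_i\mu_i|a_i'|.\tag{1}$$
The denoised signal $x=\Phi^*a$ does not depend on the choice of minimizer. Node $n$ must output an estimate $\hat x_n$, and the *relative error* is $\|\hat x-x\|/\|y\|$. Tildes denote the corresponding objects for a second bank $\tilde g$, with the same signal and weights.

### C. Related Work

Hammond, Vandergheynst, and Gribonval [2] apply graph wavelets through truncated Chebyshev expansions. Shuman, Vandergheynst, Kressner, and Frossard [1] use these expansions to distribute (1). If $\tilde g$ is the order $K$ truncation and $B(K)=\max_j\|g_j-\tilde g_j\|_\infty$, their Propositions 4 and 6 give
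$$\|\tilde x-x\|^2\le\frac{\|y\|^3}{\min_i\mu_i}\,B(K)\sqrt\eta.\tag{2}$$
When the observations and weights are of order one, (2) bounds the squared relative error by a multiple of $\sqrt N\,B(K)$, so $K$ must grow with $N$. Moreover, $\tilde x$ is the limit of an iteration in which every step takes $2K$ rounds.

Berk et al. [3] prove local Lipschitz bounds for lasso solutions under conditions on the active columns. On networks of polynomial growth, Emirov et al. [4] obtain exponential convergence for smooth, strongly convex objectives with finite interaction range. Problem (1) need not satisfy either set of conditions. Sliding methods, introduced by Lan [5], evaluate different terms of a problem at different frequencies. Kovalev and Borodich [6] and Nguyen and Gasnikov [7] treat sums of monotone operators, with constants that grow exponentially in the number of terms. Paing and Jacot [8] combine gradient approximations of increasing cost by randomization. Regarding lower bounds, Jung [9] shows that sparse label propagation converges slowly on chains, and Montanaro and Shao [10] convert polynomial inapproximability into hard tridiagonal instances for matrix functions.

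### D. Main Contributions

We i) replace the factor $\sqrt\eta$ in (2) by $8/27$ on every network; ii) replace the right-hand side of (2) by $C\|y\|^2B(K)$, with $C$ independent of $N$, for frames of smoothness $s>d/2$, networks of growth exponent $d$, and weights of bounded ratio; iii) show that the threshold $d/2$ is sharp; iv) reach squared relative error $O(R^{-\min\{s,2\}})$ in $R$ rounds *in total*, under the assumptions of ii); and v) prove matching worst-case lower bounds for all distributed algorithms. The lower bounds cover every redundant frame when $s\ge2$, and frames satisfying a roughness condition when $s<2$.

Section II states the assumptions. Section III bounds the approximation error, and Section IV presents the algorithm. Section V compares it with other distributed methods, and Section VI concludes. The longer proofs are in the Appendix.

## II. Frames of Graph Multipliers and the Lasso

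### A. Assumptions

Let $E_K(g)$ be the distance in $\|\cdot\|_\infty$ from $g$ to the banks of polynomials of degree at most $K$. Each result below specifies which of the following assumptions it uses. Here $s,M>0$ and $d\ge1$.

- **(A1) Smoothness:** $\|g\|_\infty\le M$, and $E_K(g)\le MK^{-s}$ for all $K\ge1$.
- **(A2) Frame:** $\|g(\lambda)\|\ge1/M$ on $[0,\bar\lambda]$.
- **(A3) Growth:** $|\mathcal N_r(n)|\le\Delta r^d$ for all $n$ and all integers $r\ge1$.
- **(A4) Weights:** $\max_i\mu_i\le\kappa\min_i\mu_i$.

The cubic spline wavelets of [2] have Lipschitz derivatives and a positive scaling multiplier, so they satisfy (A1) and (A2) with $s=2$. Sensor networks in $\mathbb R^d$ with bounded density and communication range satisfy (A3).

### B. Dyadic Decomposition

Under (A1), let $p_l$ be a best approximation to $g$ of degree at most $2^l$. Set $p_{-1}=0$, $\Phi_l=(p_l-p_{l-1})(P)$, and $M_1=(1+2^s)M$. Then
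$$\|\Phi_l\|\le M_12^{-ls},\qquad\Big\|\Phi-\sum_{l=0}^i\Phi_l\Big\|\le M2^{-is},\tag{3}$$
and row $(j,n)$ of $\Phi_l$ is supported in $\mathcal N_{2^l}(n)$.

Applying $\Phi_l$ takes $2^l$ rounds of scalar messages [1, Algorithm 1]. The same holds for its adjoint. Indeed, $\Phi_l^*v$ has the form $\sum_{k\le2^l}P^k(\sum_jc_{j,k}v_j)$, which Horner's rule evaluates with $2^l$ multiplications by $P$. As in [1], a scalar message is an exact real number.

### C. Optimality Conditions

Put $z=y-\Phi^*a$. The vector $a$ solves (1) if and only if $\Phi z\in\partial h(a)$, that is,
$$|(\Phi z)_i|\le\mu_i\quad\text{and}\quad a_i(\Phi z)_i=\mu_i|a_i|\qquad\text{for all }i.\tag{4}$$
Hence $\langle x,z\rangle=h(a)\ge0$, and $\|x\|,\|z\|\le\|y\|$. Monotonicity of $\partial h$ gives $\langle\Phi z-\tilde\Phi\tilde z,a-\tilde a\rangle\ge0$. Since $z-\tilde z=\tilde x-x$, this rearranges to the following inequality from [1]:
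$$\|\tilde x-x\|^2\le\langle(\tilde\Phi-\Phi)z,\tilde a\rangle-\langle(\tilde\Phi-\Phi)\tilde z,a\rangle.\tag{5}$$

## III. Approximation Error

### A. Arbitrary Networks

We begin with the best constant in a bound of the form (2).

**Proposition 1.** *For every network, all positive weights, and any two banks,*
$$\|\tilde x-x\|^2\le\frac8{27}\,\frac{\|y\|^3}{\min_i\mu_i}\,\max_j\|g_j-\tilde g_j\|_\infty.$$
*No smaller constant is valid for all pairs of banks.*

*Proof.* Let $\delta=\max_j\|g_j-\tilde g_j\|_\infty/\min_i\mu_i$. Row $i$ of $\tilde\Phi-\Phi$ has norm at most $\delta\mu_i$. Also $h(a)=\langle y-z,z\rangle\le\|z\|(\|y\|-\|z\|)$, and likewise for $\tilde a$. By (5) and the arithmetic-geometric mean inequality,
$$\|\tilde x-x\|^2\le\delta\big(\|z\|h(\tilde a)+\|\tilde z\|h(a)\big)\le\delta\|z\|\|\tilde z\|\big(2\|y\|-\|z\|-\|\tilde z\|\big)\le\delta\big(\tfrac23\|y\|\big)^3.$$

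For sharpness, let $P$ be the Laplacian of a single unit edge, with $\bar\lambda=2$, $y=(3,0)$, and $\mu_i=1$. Take
$$g_1(\lambda)=\frac{1-t(1-\lambda)}{2-t^2},\qquad g_2(\lambda)=\frac{1+t(1-\lambda)}{2+t^2},$$
and obtain $\tilde g$ by exchanging the denominators. For small $t>0$, (4) shows that $x=(1,-t)$ and $\tilde x=(1,t)$. Thus $\|\tilde x-x\|^2=4t^2$, while $\delta\|y\|^3\sim27t^2/2$ as $t\to0$. ∎

### B. Networks of Polynomial Growth

The factor $\|y\|/\min_i\mu_i$ arises from controlling the coefficients through $h(a)$. It can be removed by taking into account that the rows of $\Phi$ are localized.

**Proposition 2.** *Assume (A1)–(A4) with $s>d/2$. Every solution of (1) satisfies $\|a\|\le C\|x\|$, where $C$ depends only on $s,M,\eta,d,\Delta,\kappa$.*

The proof adapts to the conditions (4) the commutator method used to compare $\ell^p$ stability bounds of localized matrices [11]–[13]. It leads to the following improvement of (2).

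**Proposition 3.** *Assume (A1)–(A4) with $s>d/2$, and let $\tilde g$ be the Chebyshev truncation of order $K\ge1$. Then*
$$\|\tilde x-x\|^2\le C\,\|y\|^2B(K),$$
*where $C$ depends only on $s,M,\eta,d,\Delta,\kappa$.*

The order needed by the method of [1] for a given relative error is therefore independent of the network size, the signal, and the overall scale of the weights. The condition $s>d/2$ cannot be relaxed.

**Proposition 4.** *For every $d\ge1$ there are $M,\Delta,c>0$ with the following property. For every power of two $K$, there are a network, a matrix $P$, a bank, and a signal $y\ne0$ satisfying (A1)–(A4), with $s=d/2$, $\eta=2$, and all $\mu_i=1$, for which the order $K$ truncation has*
$$B(K)\le6K^{-d/2}\qquad\text{and}\qquad\|\tilde x-x\|\ge c\|y\|.$$

Propositions 2–4 are proved in the Appendix.

## IV. Multilevel Distributed Lasso

### A. The Algorithm

By (3), the operators $\Phi_l$ that are expensive to apply have small norms, so they need to be applied only rarely. Algorithm 1 exploits this in stages $i=0,1,\dots$. Put $\sigma=\min\{1,s/2\}$ and $C_1=13M_1/(1-2^{-s/4})$. Stage $i$ uses the levels $l=0,\dots,i$ and the parameters
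$$\beta=2^{-i\sigma},\qquad\gamma_l=\frac{M_12^{-ls}}\beta,\qquad J_l=\min\Big\{J\in\{1,2,4,\dots\}:J\ge\frac{C_12^{-3ls/4}}\beta\Big\}.\tag{6}$$

The stage approximately solves (1) with $\Phi$ replaced by $p_i(P)$ and with the elastic net term $\frac12\beta^2\|a'\|^2$ [14] added. It works with pairs $u=(v,w)\in\mathbb R^{\eta N}\times\mathbb R^N$ that estimate $(\beta a,z)$, and with the operators
$$S_l(v,w)=\beta^{-1}(-\Phi_lw,\ \Phi_l^*v).$$
These are skew-symmetric, and $\|S_l\|\le\gamma_l$.

The stage has $J_0$ steps. Level $l$ divides them into $J_l$ consecutive blocks of equal length, and keeps an *anchor* $\zeta_l$ that is constant within each block. This inner iteration is a variant, without momentum, of the sliding scheme of [6], and the anchor update is Tseng's correction step [15]. Below, $\operatorname{soft}_{\mu/\beta}$ denotes entrywise soft thresholding with the thresholds $\mu_{j,n}/\beta$.

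---

**Algorithm 1: Multilevel distributed lasso**

Inputs at node $n$: $y_n$, row $n$ of $P$, $\{\mu_{j,n}\}_j$, $s$, $M$, and the coefficients of the $p_l$

Output at node $n$: $\hat x_n$, updated after every stage

1. Set $u=(0,y)$ and $\hat x=0$.
2. For $i=0,1,\dots$, carry out steps 3–6.
3. Set the parameters (6), $\Gamma=1+\sum_l\gamma_l$, and $\zeta_l=u$ for $l\le i$.
4. For $t=1,\dots,J_0$:
   - Form $(v,w)=\sum_l(\gamma_l\zeta_l-S_l\zeta_l)$, computing $S_l\zeta_l$ once per block.
   - Set $u_t=\Gamma^{-1}(\operatorname{soft}_{\mu/\beta}(v),\ y+w)$.
   - For each level $l$ whose block ends at $t$, let $\bar u$ be the average of the iterates in that block, and replace $\zeta_l$ by $\bar u-\gamma_l^{-1}S_l(\bar u-\zeta_l)$.
5. Let $(\hat v,\hat w)$ be the average of $u_1,\dots,u_{J_0}$, and output $\hat x=y-\hat w$.
6. Set $u=(2^{-\sigma}\hat v,\hat w)$.

---

Each node stores its own components of these vectors. Only the products with $S_l$ require communication.

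### B. Error and Communication Cost

The next proposition is our main upper bound. It accounts for both the polynomial approximation and the finite number of iterations.

**Proposition 5.** *Assume (A1). On every network and for all positive weights, the output of Algorithm 1 after $R\ge1$ rounds of scalar messages satisfies*
$$\|\hat x-x\|\le C(s,M)\,(\|a\|+\|y\|)\,R^{-\min\{1,s/2\}}$$
*for every solution $a$ of (1). If (A2)–(A4) also hold and $s>d/2$, then*
$$\|\hat x-x\|^2\le C\,\|y\|^2R^{-\min\{s,2\}},\tag{7}$$
*where $C$ depends only on $s,M,\eta,d,\Delta,\kappa$.*

The proof is in the Appendix. For $s\le2$, (7) gives squared relative error $O(K^{-s})$ in as many rounds as a single iteration of the order $K$ method of [1]. The nodes need not know $N$, $\|y\|$, $d$, or the target accuracy.

## V. Other Distributed Methods for the Lasso

### A. Iterative Soft Thresholding

After $T$ iterations started from zero, soft thresholding approximates $\tilde x$ with squared error $O(\|\tilde a\|^2/T)$. Its accelerated version gives $O(\|\tilde a\|^2/T^2)$ [16]. Combining these rates with (2) yields the first two rows below, up to logarithmic factors.

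| Method | Rounds guaranteed for relative error $\epsilon$ | Case $s=2$ |
|---|---|---|
| Soft thresholding [1] | $\epsilon^{-2-2/s}$ | $\epsilon^{-3}$ |
| Accelerated soft thresholding | $\epsilon^{-1-2/s}$ | $\epsilon^{-2}$ |
| Algorithm 1 | $\epsilon^{-\max\{1,2/s\}}$ | $\epsilon^{-1}$ |

The constants obtained from (2) grow with $\|y\|/\min_i\mu_i$. Under the assumptions of (7), the constant in the last row does not.

### B. Arbitrary Distributed Algorithms

We now allow messages of any length, unlimited computation, and global knowledge of $P$, $g$, and $\mu$. The only restriction on an *$R$-round algorithm* is that $\hat x_n$ depends on $y$ only through its values on $\mathcal N_R(n)$.

A bank is *redundant* if its multipliers are not all scalar multiples of one function. An interval $[\lambda_c-\delta,\lambda_c+\delta]$ with $\delta>0$ is *inner* if $2\delta<\min\{\lambda_c,\bar\lambda-\lambda_c\}$. We write $E_K(f;I)$ for the best uniform approximation error of $f$ on $I$ by polynomials of degree at most $K$.

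**Proposition 6.** *Fix a bank $g$ satisfying (A2), and define $\tau$ in either of the following cases.*

*(a) The bank is redundant, and $\tau=1$.*

*(b) (A1) holds with $0<s<2$; there is an inner interval $I$ on which $g_1,g_2$ have no zeros and $\liminf_KK^sE_K(g_2/g_1;I)>0$; and $\tau=s/2$.*

*There are constants $c,\kappa>0$ such that the following holds for every $R\ge1$. There exist a weighted graph satisfying (A3) with $d=1$ and $\Delta=12$, whose Laplacian $P=\mathcal L$ has spectrum in $[0,\bar\lambda]$, and weights satisfying (A4), for which every $R$-round algorithm has*
$$\|\hat x-x\|\ge c\,\|y\|\,R^{-\tau}$$
*on some signal $y\ne0$.*

The proof is in the Appendix. Case (b) applies, for example, to $g(\lambda)=(1,\ 1+|\lambda-\bar\lambda/2|^s)$. This follows from Bernstein's theorem that $E_K(|t|^s;[-1,1])\asymp K^{-s}$ for $0<s<2$ [17].

Thus the exponent in (7) is optimal for every $s>d/2$, provided $\Delta$ and $\kappa$ are large enough to admit these instances. Case (a) also shows that smoothness beyond $s=2$ does not improve the worst-case exponent, even for polynomial multipliers.

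## VI. Concluding Remarks

We bounded the error of the distributed lasso in terms of both the polynomial order and the total number of rounds. The main conclusions are:

- For frames and weights of bounded ratio, the Chebyshev approximation has a relative error bound independent of the network size when $s>d/2$. No such uniform bound tending to zero holds at $s=d/2$.
- Applying high-degree terms less often reduces the number of rounds from the product of the polynomial order and the accelerated iteration count to their maximum.
- For the spline wavelets of [2], with $d\le3$ and sufficiently large fixed $\Delta$ and $\kappa$, relative error $\epsilon$ takes $\Theta(1/\epsilon)$ rounds in the worst case.

Apart from Proposition 1, we have not optimized constants, and we have not evaluated the algorithm numerically.

## VII. Appendix

### Proof of Proposition 2

Constants $C$ depend only on the listed parameters.

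*Step 1: A uniform bound on the residual.* We use the Jackson and Bernstein theorems [18, Ch. 7] in the following form. For noninteger $t>0$, the quantity $\|f\|_\infty+\sup_{K\ge1}K^tE_K(f)$ is equivalent to the Hölder $C^t$ norm of the periodic function $\phi\mapsto f(\bar\lambda(1+\cos\phi)/2)$.

Fix a noninteger $s'\in(d/2,s)$. Hölder classes are closed under products and under division by functions bounded away from zero. By (A2), the dual bank $g^\sharp(\lambda)=g(\lambda)/\|g(\lambda)\|^2$ therefore satisfies (A1) with exponent $s'$ and constant $C$.

Decompose $g^\sharp(P)^*$ as in (3). Each row of its $l$th term has Euclidean norm at most $C2^{-ls'}$ and at most $\eta\Delta2^{ld}$ nonzero entries. The $\ell^1$ norm of that row is thus at most $C2^{-l(s'-d/2)}$, which is summable in $l$. Since $z=g^\sharp(P)^*\Phi z$, (4) and (A4) give
$$\|z\|_\infty\le C\min_i\mu_i.\tag{8}$$

*Step 2: Choice of a scale.* We may assume $a\ne0$. For integers $t\ge1$, define
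$$b_n=\sum_j|a_{j,n}|,\qquad\pi_t(n)=\sum_{k\in\mathcal N_t(n)}b_k,\qquad Q(t)=\sum_nb_n\pi_t(n).$$
By (A3), $\|a\|^2\le\|b\|^2\le Q(t)\le\Delta t^d\|b\|^2$.

Fix $D\in(d,2s)$ and an integer $r_0\ge1$, to be chosen below. Let $r$ maximize $Q(r)/r^D$ over the integers $r\ge r_0$. The maximum exists because this ratio tends to zero. Then
$$Q(t)\le(t/r)^DQ(r)\quad(t\ge r),\qquad r^{D-d}\le\Delta r_0^D,\tag{9}$$
where the second inequality follows by comparing $r$ with $r_0$.

Let $\chi(t)=\min\{1,(2-t/r)_+\}$ and $w_n=\sum_k\chi(\operatorname{dist}(n,k))b_k$, so that $\pi_r\le w\le\pi_{2r}$. We have $w_m^2\le\sum_{k\in\mathcal N_{2r}(m)}b_k\pi_{4r}(k)$. Hence, for every set of nodes $U$,
$$\sum_{m\in U}w_m^2\le Cr^d\sum_{k:\operatorname{dist}(k,U)\le2r}b_k\pi_{4r}(k).\tag{10}$$
In particular, $\|w\|^2\le Cr^dQ(r)$.

*Step 3: A weighted optimality identity.* Multiply the equality in (4) by $w_n$ and sum:
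$$\sum_{j,n}w_n\mu_{j,n}|a_{j,n}|=\sum_mw_mx_mz_m+\sum_{j,n,m}a_{j,n}\Phi_{(j,n),m}(w_n-w_m)z_m.$$
The left side is at least $Q(r)\min_i\mu_i$. By (8), (3), and Cauchy–Schwarz in each row of $\Phi_l$,
$$Q(r)\le C\|w\|\|x\|+C\sum_{L=1,2,4,\dots}L^{-s}\Sigma_L,\tag{11}$$
where
$$\Sigma_L=\sum_nb_n\Big(\sum_{m\in\mathcal N_L(n)}|w_n-w_m|^2\Big)^{1/2}.$$

We claim that, with $C$ independent of $r_0$,
$$\Sigma_L\le CL^{D/2}\min\{1,L/r\}\,Q(r).\tag{12}$$
If $L\le r$, then $|w_n-w_m|\le(L/r)\pi_{3r}(n)$ for $m\in\mathcal N_L(n)$, and (12) follows from (A3) and (9).

If $L>r$, put $X_n=\sum_{m\in\mathcal N_L(n)}w_m^2$. The triangle inequality gives
$$\Sigma_L\le CL^{d/2}Q(2r)+\sum_nb_nX_n^{1/2}.$$
In the following sums we omit the terms with $b_n=0$. If $n\in\mathcal N_{3L}(k)$, then $\pi_{6L}(n)\ge\pi_{3L}(k)$. Therefore (10) implies
$$\sum_n\frac{b_nX_n}{\pi_{6L}(n)}\le Cr^d\sum_kb_k\pi_{4r}(k)\sum_{n\in\mathcal N_{3L}(k)}\frac{b_n}{\pi_{6L}(n)}\le Cr^dQ(4r).$$
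By Cauchy–Schwarz and (9),
$$\sum_nb_nX_n^{1/2}\le C\big(Q(6L)\,r^dQ(4r)\big)^{1/2}\le CL^{D/2}Q(r).$$
This proves (12).

*Step 4: Conclusion.* The last term of (11) is at most
$$CQ(r)\sum_{L=1,2,4,\dots}L^{D/2-s}\min\{1,L/r_0\}.$$
Because $D<2s$, the sum tends to zero as $r_0\to\infty$. Choose $r_0$, depending only on the listed parameters, so that this term is at most $Q(r)/2$. Then $Q(r)\le Cr^{d/2}Q(r)^{1/2}\|x\|$. Since (9) bounds $r$, we obtain $\|a\|\le Q(r)^{1/2}\le C\|x\|$. ∎

### Proof of Proposition 3

If $\sqrt\eta\,B(K)>1/(2M)$, the claim follows from $\|\tilde x-x\|\le2\|y\|$. Otherwise, $\tilde g$ satisfies (A2) with constant $2M$.

The Lebesgue constant of Chebyshev truncation is $O(\log(K+1))$ [18], so $\|g-\tilde g\|_\infty\le CK^{-s}\log(K+1)$. Fix $s'\in(d/2,s)$. For $1\le k<K$,
$$E_k(\tilde g)\le E_k(g)+\|g-\tilde g\|_\infty\le Ck^{-s'},$$
and $E_k(\tilde g)=0$ for $k\ge K$. Proposition 2 thus applies to both banks, uniformly in $K$. By (5),
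$$\|\tilde x-x\|^2\le\sqrt\eta\,B(K)\,\|y\|\,(\|a\|+\|\tilde a\|)\le C\|y\|^2B(K).\qquad∎$$

### Proof of Proposition 4

*The network.* Let $n_k=2^{\lfloor(d-1)\log_2(k+1)\rfloor}$. Take the rooted tree of depth $2K$ in which each node at depth $k<2K$ has $n_{k+1}/n_k$ children. Consider a ball of radius $r$ centered at depth $k$. If $k\le2r$, it has at most $(3r+1)^d$ nodes. Otherwise it lies below one ancestor at depth $k-r$, and has at most $(2r+1)n_{k+r}/n_{k-r}\le2\cdot3^dr$ nodes. Hence (A3) holds with $\Delta$ depending only on $d$.

Let $W$ be the adjacency matrix with weights $\frac12\sqrt{n_k/n_{k+1}}$ between depths $k$ and $k+1$, multiplied by $\sqrt2$ when $k=0$. Let $\xi_k$ be the indicator of depth $k$, normalized to unit norm. On the span of the $\xi_k$, the matrix $W$ acts as the Jacobi matrix of the Chebyshev polynomials $T_k$. Its eigenvalues there lie in $(-1,1)$, and
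$$T_k(W)\xi_0=\xi_k/\sqrt2\qquad(1\le k\le2K).$$
This span contains the Perron vector, so $\|W\|<1$. Set $P=I-W$ and $\bar\lambda=2$.

*The bank.* The Rudin–Shapiro signs [19] give $\varepsilon_k\in\{\pm1\}$ with $|\sum_{k=K+1}^{2K}\varepsilon_ke^{ik\phi}|\le\sqrt{2K}$ for all $\phi$. Define
$$g_1=1,\qquad g_2(\lambda)=4K^{-(d+1)/2}\sum_{k=K+1}^{2K}\varepsilon_kT_k(1-\lambda).$$
Then $\|g_2\|_\infty\le4\sqrt2K^{-d/2}$ and $g_2$ has degree $2K$. So (A1) and (A2) hold with $s=d/2$ and $M=6\cdot2^{d/2}$. The order $K$ truncation is $(1,0)$, and $B(K)\le6K^{-d/2}$.

*The signal.* Let $y$ equal $\varepsilon_k$ at depth $k>K$, and zero elsewhere. Since $\|y\|_\infty\le1$, we have $\tilde x=0$. The row $\varphi=g_2(P)\xi_0$ of $\Phi$ has norm $2\sqrt2K^{-d/2}$. Because $n_k\ge K^{d-1}/2$ for $k>K$, it satisfies $\langle\varphi,y\rangle\ge2$. By (4), $\langle\varphi,x\rangle\ge1$, and so $\|x\|\ge K^{d/2}/(2\sqrt2)$. Finally, $\|y\|^2\le3^{d-1}K^d$. ∎

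### Proof of Proposition 5

Fix a stage $i$, and put $S=\sum_{l\le i}S_l$ and
$$G(v,w)=\big(v+\beta^{-1}\partial h(v),\ w-y\big).$$
Both $G$ and $G+S$ are strongly monotone with constant one. If $a^\circ$ solves the elastic net problem of the stage, then $u^\circ=(\beta a^\circ,\ y-p_i(P)^*a^\circ)$ satisfies $0\in(G+S)(u^\circ)$.

**Lemma 1.** *If a stage starts at $u$, its average $\hat u=(\hat v,\hat w)$ satisfies $\|\hat u-u^\circ\|\le\frac15\|u-u^\circ\|$.*

*Proof.* The formula for $u_t$ is equivalent to
$$0\in G(u_t)+\sum_l\big[S_l\zeta_l+\gamma_l(u_t-\zeta_l)\big].$$
For the rest of this proof, subtract $u^\circ$ from $u$, the iterates, and the anchors. This leaves the anchor update unchanged. Strong monotonicity of $G$ gives
$$\|u_t\|^2\le-\sum_l\langle S_l\zeta_l+\gamma_l(u_t-\zeta_l),u_t\rangle.\tag{13}$$

Consider a block of level $l$, with anchor $\zeta$, average $\bar u$, and next anchor $\zeta^+$. The $l$th inner product in (13) is convex in $u_t$. Its average over the block is therefore at least
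$$
\begin{aligned}
\langle S_l\zeta+\gamma_l(\bar u-\zeta),\bar u\rangle
&=\langle S_l\bar u+\gamma_l(\zeta^+-\zeta),\bar u\rangle\\
&=\frac{\gamma_l}2\big(\|\zeta^+\|^2-\|\zeta\|^2+\|\bar u-\zeta\|^2-\|\bar u-\zeta^+\|^2\big)\\
&\ge\frac{\gamma_l}2\big(\|\zeta^+\|^2-\|\zeta\|^2\big).
\end{aligned}
$$
The three lines use the anchor update, skew-symmetry, and $\|S_l\|\le\gamma_l$, respectively.

Average (13) over $t$ and telescope separately at each level. By (6),
$$\|\hat u\|^2\le\frac1{J_0}\sum_t\|u_t\|^2\le\sum_l\frac{\gamma_l}{2J_l}\|u\|^2\le\frac{M_1}{2C_1}\sum_{l\ge0}2^{-ls/4}\|u\|^2=\frac{\|u\|^2}{26}.\qquad∎$$

*Error.* Let $u_*=(\beta a,z)$ and $E=\Phi-p_i(P)$, so that $\|E\|\le M\beta^2$. Since $\Phi z\in\partial h(a)=\partial h(\beta a)$,
$$(\beta a+\beta^{-1}Ez,\ -E^*a)\in(G+S)(u_*).$$
Strong monotonicity yields
$$\|u_*-u^\circ\|\le\rho_i:=(1+M)2^{-i\sigma}(\|a\|+\|y\|).$$

Suppose that the stage starts within $4\rho_i$ of $u_*$. It then starts within $5\rho_i$ of $u^\circ$, so by Lemma 1 it ends within $2\rho_i$ of $u_*$. The rescaling in step 6 maps $u_*$ to its counterpart for the next stage and does not increase distances. The next stage thus starts within $2\rho_i\le4\rho_{i+1}$ of its own $u_*$. Stage zero starts at distance $\|(a,x)\|\le\rho_0$. By induction, $\|\hat x-x\|\le2\rho_i$ after every stage $i$.

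*Communication.* Each block of level $l$ uses two products with $S_l$, and hence at most $4\cdot2^l$ rounds. Since
$$l+i\sigma=l+(i-l)\sigma+l\sigma\le i+ls/2,$$
stage $i$ uses at most
$$4\sum_{l\le i}2^lJ_l\le4\sum_{l\le i}\big(2^l+2C_12^{i-ls/4}\big)\le C(s,M)\,2^i$$
rounds. Stages $0,\dots,i$ together therefore take $O(2^i)$ rounds. Taking the last completed stage proves the first claim. If no stage has been completed, then $R$ is bounded and the error is $\|x\|\le\|y\|$. Proposition 2 now gives (7). ∎

### Proof of Proposition 6

We construct two signals that look the same near a set $U$ but have different denoised values on $U$.

**Lemma 2.** *Let $\mathcal I$ be a set of row indices, let $\dot a$ be supported on $\mathcal I$, and let $z^0,\dot z\in\mathbb R^N$. Put $\dot x=\Phi^*\dot a$. Suppose that*

- *$(\Phi\dot z)_i=0$ and $|(\Phi z^0)_i|\ge c>0$ for $i\in\mathcal I$;*
- *$|(\Phi z^0)_i|+|(\Phi\dot z)_i|\le C$ for all $i$;*
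- *$\dot x+\dot z$ vanishes within $R$ hops of $U$.*

*Then there are weights in $[c,C]$ and two nonzero signals, of norm at most $\|z^0\|+\|\dot z\|+2\|\Phi\|\|\dot a\|$, on one of which any $R$-round algorithm has error at least $\|\dot x|_U\|$.*

*Proof.* Set $\mu_i=|(\Phi z^0)_i|$ on $\mathcal I$ and $\mu_i=C$ elsewhere. Define
$$a_i^\pm=|\dot a_i|\operatorname{sgn}(\Phi z^0)_i\pm\dot a_i,\qquad z^\pm=z^0\pm\dot z,\qquad y^\pm=z^\pm+\Phi^*a^\pm.$$
Both pairs $(a^\pm,z^\pm)$ satisfy (4), and $\|y^\pm\|\ge\|z^\pm\|>0$. The signals agree within $R$ hops of $U$, so the outputs agree on $U$. The correct outputs differ by $2\dot x$. ∎

The next lemma, which uses Gremban's double cover [20], converts our instances into Laplacians. The graph of a matrix is given by its nonzero off-diagonal entries.

**Lemma 3.** *Suppose that $P$ has a connected graph and that each row of $P-\lambda_cI$ has $\ell^1$ norm less than $\min\{\lambda_c,\bar\lambda-\lambda_c\}$. Then the instance of Lemma 2 lifts to the Laplacian of a connected graph, with spectrum in $[0,\bar\lambda]$. Ball sizes at most double. The range of the weights and the lower bound on the relative error are unchanged.*

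*Proof.* Replace each node $n$ by $(n,+)$ and $(n,-)$. For $m\ne n$, join $(m,\pm)$ to $(n,\pm)$ if $P_{mn}<0$, and to $(n,\mp)$ if $P_{mn}>0$, with weight $|P_{mn}|$. Join the two copies of $n$ with the positive weight $\frac12(P_{nn}-\sum_{m\ne n}|P_{mn}|)$.

The resulting Laplacian maps $(f,-f)$ to $(Pf,-Pf)$. On vectors $(f,f)$, its norm is at most $2\max_n\sum_{m\ne n}|P_{mn}|\le\bar\lambda$. Give both copies of a node the same lasso weights. By (4), the signal $(y,-y)$ is denoised to $(x,-x)$. Projection onto the original graph does not increase distances, so the argument of Lemma 2 applies on $U\times\{+,-\}$, with all norms multiplied by $\sqrt2$. ∎

Below, constants may depend on the bank, and in case (b) on $s$ and $I$, but not on $R$ or $K$.

**Case (a).** The direction of $g(\lambda)$ in projective space is continuous and nonconstant. It is therefore not locally constant at some interior point. Near that point some multiplier, say $g_1$, has no zeros, and some ratio, say $g_2/g_1$, is nonconstant. We can thus choose an inner interval at whose endpoints $\lambda_c\pm\delta$ this ratio takes distinct nonzero values.

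Let $n=8R$, and let $(Zf)(k)=f(k+1)$ on $\mathbb Z_n$. On two copies of $\mathbb Z_n$, define
$$A=\frac{Z+Z^{-1}}2,\qquad D=\frac{Z-Z^{-1}}2,\qquad H=\begin{pmatrix}A&-D\\D&-A\end{pmatrix},\qquad P=\lambda_cI+\delta H.$$
The matrix $H$ is symmetric, its rows have $\ell^1$ norm two, and $H^2=I$. Its graph is connected, and its balls have at most $2(2r+1)\le6r$ nodes. The eigenvalues of $P$ are $\lambda_c\pm\delta$. Consequently, $I$ and $H$ are linear combinations of $g_1(P)$ and $g_2(P)$, with coefficients independent of $R$.

Let $\mathcal I$ consist of the rows with $j\in\{1,2\}$ on the first copy. Put $f(k)=\min\{k,n-k\}/n$ for $0\le k<n$, and set
$$\dot x=H(f,0)-(Af,0)=(0,Df),\qquad\dot z=-\tfrac1n(0,\mathbf 1),\qquad z^0=(\mathbf 1,0).$$
Then $\dot x=\Phi^*\dot a$ for a vector $\dot a$ supported on $\mathcal I$ with bounded entries. Since $Hz^0=z^0$ and $H\dot z=-\dot z$, the first two conditions of Lemma 2 hold.

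We have $(Df)(k)=1/n$ for $0<k<4R$. The third condition therefore holds for the set $U$ of nodes $R<k<3R$ in the second copy. The two signals have norm $O(\sqrt R)$, while $\|\dot x|_U\|=\sqrt{2R-1}/(8R)$. Lemmas 2 and 3 prove (a).

**Case (b).** As in [10], we build a tridiagonal matrix from a measure that annihilates polynomials. Here the measure must also be concentrated near one point. This makes two rows of $\Phi$ nearly parallel, which amplifies an approximation error $K^{-s}$ to a denoising error $K^{-s/2}$.

Write $I=[\lambda_c-\delta,\lambda_c+\delta]$, $\varrho=g_2/g_1$, and $\theta=K^{-s/2}$. Asymptotic notation refers to $K\to\infty$. Fix $\alpha$ with $s/2<\alpha<\min\{s,1\}$. By the Bernstein theorem quoted in the proof of Proposition 2, $g_1$, $g_2$, and $\varrho$ are $\alpha$-Hölder on $I$.

*Step 1: The measure.* For all large $K$, there are $\lambda_0\in I$ and a finitely supported signed measure $\nu$ on $I$ that annihilates the polynomials of degree at most $K$ and satisfies
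$$\Big|\int\varrho\,d\nu\Big|\ge c\theta^2,\qquad\int(1+K|\lambda-\lambda_0|)^2\,d|\nu|\le C.\tag{14}$$

To construct it, fix a smooth even function $\psi$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let $V(\phi)=\sum_k\psi(k/K)e^{ik\phi}$. Poisson summation gives $|V(\phi)|\le CK(1+K|\phi|)^{-4}$ for $|\phi|\le\pi$. With $\phi_k=2\pi k/(4K)$, consider the operator
$$F\longmapsto\frac1{4K}\sum_{k=0}^{4K-1}V(\cdot-\phi_k)F(\phi_k).$$
It reproduces trigonometric polynomials of degree at most $K$, and it maps even functions to even trigonometric polynomials of degree at most $2K$.

For $F(\phi)=\varrho(\lambda_c+\delta\cos\phi)$, its error at some point $\phi_*$ is therefore at least $E_{2K}(\varrho;I)\ge c\theta^2$. Let $\nu$ and $\lambda_0$ be the images, under $\phi\mapsto\lambda_c+\delta\cos\phi$, of
$$\delta_{\phi_*}-\frac1{4K}\sum_kV(\phi_*-\phi_k)\,\delta_{\phi_k}$$
and of $\phi_*$, where a subscripted $\delta$ is a unit point mass. The decay of $V$ gives the second bound in (14).

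*Step 2: The network.* Since $\varrho$ is nonconstant, we can choose $\lambda_1\in I$ with $|\varrho(\lambda_1)-\varrho(\lambda_0)|\asymp1$. Hölder continuity gives $|\lambda_1-\lambda_0|\asymp1$. Set
$$\omega=\delta_{\lambda_0}+|\nu|+\theta^2\delta_{\lambda_1},$$
so that $1\le\omega(I)\le C$.

Identify $L^2(\omega)$ with $\mathbb R^N$ through its orthonormal polynomials, and let $P$ be multiplication by $\lambda$. Then $P$ is tridiagonal, with spectrum in $I$, and its graph is the path $0,\dots,N-1$. After subtracting $\lambda_c$ from the diagonal, its rows have $\ell^1$ norm at most $\sqrt3\delta$, so Lemma 3 applies. Polynomials of degree at most $k$ correspond to the vectors supported on the nodes $0,\dots,k$. Row $(j,0)$ of $\Phi$ is the function $g_j/\sqrt{\omega(I)}$.

Take $\mathcal I=\{(1,0),(2,0)\}$, and let $z^0$ be the indicator function of $\lambda_0$. The function $\dot y=d\nu/d\omega$ has bounded norm and vanishes on the nodes $0,\dots,K$. Let $\dot x$ be its orthogonal projection onto $\operatorname{span}\{g_1,g_2\}$, and let $\dot z=\dot y-\dot x$. Since $g_1$ and $g_2$ are bounded away from zero on $I$, the conditions of Lemma 2 hold for $U=\{0,1\}$ whenever $K\ge R+1$.

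*Step 3: The size of the projection.* Put $f=g_2-\varrho(\lambda_0)g_1=g_1(\varrho-\varrho(\lambda_0))$. By (14) and $K^{-\alpha}=o(\theta)$,
$$\|f\|^2=\theta^2f(\lambda_1)^2+O(K^{-2\alpha})\asymp\theta^2,\qquad\langle f,g_1\rangle=O(K^{-\alpha}+\theta^2)=o(\theta).$$
Also $\|g_1\|\asymp1$. The Gram matrix of $g_1/\|g_1\|$ and $f/\|f\|$ thus tends to the identity.

Because $\nu$ annihilates polynomials of degree at most $K$, (A1) shows that $\langle\dot y,g_1\rangle$ and $\langle\dot y,f\rangle$ are $O(\theta^2)$. On the other hand,
$$\langle\dot y,f\rangle=g_1(\lambda_0)\int\varrho\,d\nu+O(K^{-2\alpha}),$$
so $|\langle\dot y,f\rangle|\asymp\theta^2$. Solving the two normal equations gives
$$\dot x=t_1g_1+t_2f,\qquad t_1=o(\theta),\qquad|t_2|\asymp1.$$
In particular, $\|\dot a\|\le C$, and both signals of Lemma 2 have bounded norm.

Finally, $\ell(\lambda)=\lambda-\lambda_0$ is supported on $U$, and (14) gives $\|\ell\|\asymp\theta$. Moreover,
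$$\langle\dot x,\ell\rangle=t_2\theta^2f(\lambda_1)(\lambda_1-\lambda_0)+o(\theta^2).$$
Hence $\|\dot x|_U\|\ge|\langle\dot x,\ell\rangle|/\|\ell\|\ge c\theta$ for all $K\ge K_0$, where $K_0\ge1$ is a constant. Taking $K=R+K_0$ and applying Lemmas 2 and 3 proves (b). ∎
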